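# Mark-Specific Proportional Hazards Models When the Dose Affects the Next Gap: Valid Weights and Minimax Rates for Stationary Recurrent Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of an opioid prescription can affect how soon the next one is filled. Marginal mark-specific hazards models for gap times exclude such feedback, and we show that it can make their inverse-count weighted estimator inconsistent. We study the model with feedback, an unspecified frailty, and a stationary sequence of gaps and doses. Our rate results assume smoothness $\alpha\ge1$ in the mark, bounded conditional dose densities, a positive fraction of fully followed patients, and standard nondegeneracy conditions.

When feedback acts through finitely many known dose classes, weights obtained by counting spanning trees are exactly unbiased and attain the minimax rate up to a logarithm. When it acts through the continuous dose in an unrestricted way, we determine the minimax squared error up to constants, uniformly over gap distributions. It is $(nk_n)^{-2\alpha/(2\alpha+1)}$, where $k_n$ is an explicit effective number of gaps per patient. A telescoping weight attains this rate without knowledge of the gap distribution. For the same gap distribution, class feedback can permit the parametric rate while continuous feedback permits no faster rate than first gaps alone. We also show that, if a gap can outlast follow-up, no bounded weights that use later gaps are exactly unbiased under all weak, smooth feedback.

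## 1 Introduction

Opioids prescribed after surgery are often refilled, and both the timing and the size of the refills matter clinically. Yang et al. (2025) proposed to study the two together. They treat the dose as a continuous mark and estimate, at each dose, a population-average hazard ratio for the gaps between refills. A prescription is also a supply, however, and a large one takes longer to use up. The dose at one refill can therefore be expected to change the next gap and the next dose. We call this *dose feedback*. Yang et al. assume that it is absent, and they leave open both how to allow for it and what other subject weights could be used.

Most gap time methods fall into two groups. Marginal methods leave patient heterogeneity unspecified and weight each patient by the inverse of the number of completed gaps (Wang and Chang, 1999; Huang and Chen, 2003; Luo and Huang, 2011; Darlington and Dixon, 2013). Yang et al. combine this weight with the kernel method of Sun et al. (2009). The weight is justified by exchangeability within a patient, which feedback destroys.

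The second group allows serial dependence but changes the target or adds a model. It includes episode-specific and Markov renewal regression (Prentice et al., 1981; Dabrowska et al., 1994; Schaubel and Cai, 2004), conditional moment models (Clement and Strawderman, 2009), copula models (Barthel et al., 2019), and parametric individual hazards with feedback (Bonhomme et al., 2025). We know of no published estimator of the marginal mark-specific hazard ratio that uses later gaps under both feedback and unspecified frailty, and of no published lower bound for this problem.

We provide both. The answer depends on whether feedback acts through dose classes or through the dose itself.

* For finitely many known classes, the inverse-count weight has an exact replacement, computed from the patient's own graph of dose transitions. Under stationarity and the conditions of Section 2.3, feedback then costs at most a logarithmic factor (Theorem 1).
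* For unrestricted continuous feedback, we find the minimax risk up to constants for each sample size and gap distribution under those conditions, with an estimator that adapts to the gap distribution (Theorem 2). Feedback can now cost a power of $n$.
* When gaps can outlast follow-up, our class weights have the smallest variance among bounded unbiased weights. Under continuous feedback, even if it is smooth and weak, the only such weights keep the first gap alone (Theorem 3).

Several ingredients are classical. Averaging over the order of observations collected under a fixed budget, and the related completeness property, go back to Pathak (1976) and Kremers (1986). The corresponding symmetry of Markov chains was used by Whittle (1955) and Diaconis and Freedman (1980). Our telescoping identity is an instance of mass transport (Aldous and Lyons, 2007) and is related to Palm inversion (Baccelli and Brémaud, 2003). One step uses periodic approximation of stationary sequences (Parthasarathy, 1961; Goldstein et al., 2017).

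Section 2 gives the models, estimators and theorems. Section 3 works out examples, and Section 4 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 Mark-specific Proportional Hazards Models with Dose Feedback

We observe $n\ge4$ independent and identically distributed patients, and omit the patient index $i$ when possible. Let $X_j=(T_j,V_j)$ be the $j$th gap and the dose in $[0,1]$ that ends it, and let $V_0$ be the initial dose. Let $Z\in\mathbb R^p$ be the covariates and $C$ the follow-up time. Put $S_j=T_1+\dots+T_j$ and $M=\#\{j\ge1:S_j\le C\}$. The patient's *record* is $(Z,C,V_0,X_1,\dots,X_M)$.

Given $Z$, the sequence $(X_j)_{j\in\mathbb Z}$ is assumed strictly stationary and independent of $C$. Let $f(t\mid z)$ be the conditional density of $T_1$, and $g(u\mid t,z)$ that of $V_1$ given $T_1=t$ and $Z=z$. The marginal model of Yang et al. is
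$$\lambda(t,u\mid z):=\frac{g(u\mid t,z)f(t\mid z)}{\Pr(T_1\ge t\mid Z=z)}=\lambda_0(t,u)\exp\{\beta(u)^{\mathrm T}z\}.\tag{1}$$
The target is $\beta(v)$ at a fixed $v\in(0,1)$.

Let $\gamma$ be a latent variable of arbitrary dimension and distribution, with $C$ independent of $\gamma$ and the sequence given $Z$. We consider two submodels.

**Dose feedback.** Given $(Z,\gamma)$, the sequence is stationary, and $X_{j+1}$ depends on the past only through $V_j$.

**Class feedback.** In addition, $[0,1]$ is divided into $L$ known intervals, and $X_{j+1}$ depends on $V_j$ only through the interval $D_j$ that contains it. The case $L=1$ is the usual exchangeable frailty model.

Weights $w_j$ computed from the record are called *valid* if, for every bounded $\phi$,
$$E\Big\{\sum_{j\le M}w_j\phi(X_j)\,\Big|\,Z,C\Big\}=E\{\phi(X_1)I(T_1\le C)\mid Z,C\}.\tag{2}$$
The inverse-count weights $w_j=1/M$ are valid when $L=1$. Section 3.1 shows that they can fail when $L=2$.

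### 2.2 Tree and Telescoping Weights for Estimation

**Tree weights.** Regard refill $j\le M$ as a directed edge from $D_{j-1}$ to $D_j$. Let $\mathcal J=\{j\le M:D_{j-1}=D_0\}$ and $d=|\mathcal J|$. If $D_M\ne D_0$, let $H(x)$ be the probability that a walk from class $x$, following uniformly chosen outgoing edges, reaches $D_M$ before $D_0$. Set $w_j=0$ for $j\notin\mathcal J$, and for $j\in\mathcal J$ set
$$w_j=\begin{cases}1/d,& D_M=D_0\text{ or }d=1,\\[3pt] \dfrac1{d-1}\Big\{1-\dfrac{H(D_j)}{\sum_{l\in\mathcal J}H(D_l)}\Big\},&\text{otherwise.}\end{cases}\tag{3}$$
These weights sum to one when $M\ge1$, and equal $1/M$ when $L=1$.

**Telescoping weights.** Let $\tau$ be the maximum follow-up and $\Psi(x)=\min(x,1)$. For an integer $k\ge1$ and a time $r\in(0,\tau]$, set
$$w_j=\Psi\Big(\frac jk+\frac{S_j}r\Big)-\Psi\Big(\frac{j-1}k+\frac{S_j-T_1}r\Big).\tag{4}$$
Under stationarity, any earlier refill could equally have started the record. Formula (4) divides one unit of weight for each refill among these possible starts. It stops after $k$ steps back or after time $r$, whichever comes first. The choice $k=1$ keeps only the first gap.

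**The estimator.** Let $\Delta=I(C=\tau)$ and fix an analysis horizon $t_0\le\tau$. Risk sets need no smoothing over doses, so we form them from first gaps:
$$S^{(q)}(t,\theta)=\frac1n\sum_i\Delta_iI(T_{i1}\ge t)e^{\theta^{\mathrm T}Z_i}Z_i^{\otimes q},\qquad \bar Z=S^{(1)}/S^{(0)},$$
with $0/0=0$. For a kernel $K_h(x)=K(x/h)/h$ and either set of weights, define
$$U(\theta)=\frac1n\sum_iU_i(\theta),\qquad U_i(\theta)=\Delta_i\sum_{j\le M_i}w_{ij}I(T_{ij}\le t_0)K_h(V_{ij}-v)\{Z_i-\bar Z(T_{ij},\theta)\}.$$
The estimator $\hat\beta(v)$ minimizes $|U(\theta)|$ over $\Theta=[-B,B]^p$.

### 2.3 Minimax Results and Statistical Inference

**Regularity Conditions**

Fix $\alpha\ge1$, $B\ge3$ and $c_0>0$. Put $\rho=2\alpha/(2\alpha+1)$ and $h_0=\min(v,1-v)$. Let $s^{(q)}=ES^{(q)}$, $\bar z=s^{(1)}/s^{(0)}$ and $J=s^{(2)}/s^{(0)}-\bar z^{\otimes2}$. Let $F$ be the unconditional distribution of $T_1$, with density $f$, and let $\bar F=1-F$.

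* **(C1)** Model (1) holds, $Z$ and $\beta(v)$ lie in $\Theta$, and every $g(\cdot\mid t,z)$ has Hölder norm of order $\alpha$ at most $B$.
* **(C2)** Given $Z$ and all gap times, each of $V_1,\dots,V_n$ has density at most $B$, and each pair of them has density at most $B^2$.
* **(C3)** $C\le\tau$ and $\Pr(C=\tau\mid Z)\ge c_0$.
* **(C4)** $6c_0\le F(t_0)\le1-c_0$, and $\Sigma=\int_0^{t_0}J(t,\beta(v))\lambda_0(t,v)s^{(0)}(t,\beta(v))\,dt$ has eigenvalues at least $c_0$.
* **(C5)** $K$ is bounded, is supported on $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$.

For class feedback we strengthen (C2).

* **(C2′)** Given $(Z,\gamma,D_0,T_1,D_1)$, the dose $V_1$ has density at most $B$. Every class has length at least $3/B$.

For a given $F$, let $\mathcal P_{\rm stat}(F)$ contain the stationary laws satisfying (C1)–(C4). Let $\mathcal P_{\rm dose}(F)$ contain those with dose feedback, and $\mathcal P_{\rm class}(F)$ those with class feedback and (C2′). The minimax risk over a class $\mathcal P$ is
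$$\mathcal R_n(\mathcal P)=\inf_{\tilde\beta}\sup_{P\in\mathcal P}E_P|\tilde\beta-\beta(v)|^2,$$
where $\tilde\beta$ ranges over all estimators.

In Theorems 1 and 2, $F$ is any absolutely continuous distribution satisfying the inequality in (C4), and $K$ satisfies (C5). The positive constants $c$ and $A$ depend only on $p,v,\alpha,B,c_0,K$ and $L$. They do not depend on $n$, $F$, $\tau$ or $t_0$, so the number of refills per patient may be arbitrarily large.

**Theorem 1 (Class Feedback):** *The tree weights (3) are valid under every class feedback law. With $\mu=E\min(T_1/\tau,1)$ and $\mu^*=\mu\log(e/\mu)$,*
$$c\Big\{\frac1n+\Big(\frac\mu n\Big)^{\rho}\Big\}\le\mathcal R_n\{\mathcal P_{\rm class}(F)\}\le A\Big\{\frac1n+\Big(\frac{\mu^*}n\Big)^{\rho}\Big\}.$$
*The tree-weighted estimator with $h=h_0(\mu^*/n)^{1/(2\alpha+1)}$ attains the upper bound.*

For independent gaps, $E(M+1)$ is of order $1/\mu$. Thus class feedback retains, up to a logarithm, the rate of pooling all refills.

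For continuous feedback, put $\kappa(r)=[E\{\min(T_1/r,1)^2\}]^{1/2}$. Call a real number $k\in[1,n^{1/(2\alpha)}]$ *admissible* if some $r\in(0,\tau]$ satisfies
$$k\,\kappa(r)\le1\qquad\text{and}\qquad k\,\bar F(\tau-r)\le(nk)^{-\rho/2}.\tag{5}$$
The first inequality says that $k$ gaps of truncated root-mean-square length fit into time $r$. The second says that gaps longer than the remaining follow-up cause no more bias than the statistical error. The *effective number of gaps* $k_n$ is the supremum of the admissible $k$, or $1$ if there are none.

**Theorem 2 (Continuous Feedback):** *For every such $F$ and $n$,*
$$c\,(nk_n)^{-\rho}\le\mathcal R_n\{\mathcal P_{\rm dose}(F)\}\le\mathcal R_n\{\mathcal P_{\rm stat}(F)\}\le A\,(nk_n)^{-\rho}.$$
*The telescoping estimator attains the upper bound when tuned as in Section 2.4, which does not use $F$.*

With an unspecified frailty, dependence on the last dose is therefore as costly as arbitrary stationary dependence. The class $\mathcal P_{\rm dose}$ imposes no smoothness on patient-level transitions. The next theorem shows that smoothness would not restore exact weights.

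Take $C=\tau$ and no covariates. Let $P_0$ have independent gaps from $F$ and independent uniform doses. Fix $\varepsilon_0>0$. A *weak feedback law* is a stationary chain without frailty in which $X_{j+1}$ given $V_j=u$ has density $f(t)\{1+e(t,u'\mid u)\}$, with $|e|\le\varepsilon_0$.

**Theorem 3 (Optimality and Uniqueness of Weights):** *Suppose $\bar F(\tau)>0$, and let $\tilde w_j$ be uniformly bounded functions of the record.*

*(a) Suppose the $\tilde w_j$ are valid for all weak feedback laws in which $e$ depends on $u$ only through its class. Then, for bounded $\phi$, the variance of $\sum_{j\le M}\tilde w_j\phi(X_j)$ is at least that of the tree-weighted sum. This holds under every class feedback law, with any frailty, whose record distribution is absolutely continuous with respect to that of $P_0$.*

*(b) Suppose the $\tilde w_j$ are valid for all weak feedback laws with $e$ infinitely differentiable in $(u,u')$. Then, $P_0$-almost surely on $\{M\ge1\}$, $\tilde w_1=1$ and $\tilde w_j=0$ for $2\le j\le M$.*

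For inference, let $\hat\Sigma=-\partial_\theta U(\hat\beta(v))$ and $\hat\Gamma=n^{-2}\hat\Sigma^{-1}\{\sum_iU_i(\hat\beta(v))^{\otimes2}\}\hat\Sigma^{-1}$.

**Theorem 4 (Asymptotic Normality):** *Fix a law satisfying (C1)–(C4), with $\beta(v)$ interior to $\Theta$, and assume (C5). Use either tree weights under class feedback and (C2′), or telescoping weights with fixed $(k,r)$ and $\bar F(\tau-r)=0$. If $nh\to\infty$ and $nh^{2\alpha+1}\to0$, then*
$$\hat\Gamma^{-1/2}\{\hat\beta(v)-\beta(v)\}\xrightarrow{d}N(0,I_p).$$

### 2.4 Model Implementation

The tree weights require one linear system of size at most $L$ per patient. Set $H(D_0)=0$ and $H(D_M)=1$. At every other visited class $x$, $H(x)$ is the average of $H(D_j)$ over the refills with $D_{j-1}=x$.

To tune the telescoping weights, define for a nonincreasing function $G$
$$Q(k,r;G)=(nk)^{-\rho}\Big\{1+\frac{k^2}{r^2}\int_0^r2tG(t)\,dt\Big\}+(k-1)^2G(\tau-r)^2.$$

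1. From the first $\lfloor n/2\rfloor$ patients, compute $\hat G(t)=\{1+\sum_i\Delta_iI(T_{i1}>t)\}/n$ for $t\le\tau$.
2. Choose an integer $\hat k\in[1,n^{1/(2\alpha)}]$ and $\hat r\in(0,\tau]$ that bring $Q(k,r;\hat G)$ within a factor of two of its infimum.
3. Fit the estimator on the other patients with $(\hat k,\hat r)$ and $h=h_0(n\hat k)^{-1/(2\alpha+1)}$.

## 3 Analytic Examples

### 3.1 Bias of the Inverse-Count Weights

Let $Z$ be a fair binary variable and $C=\tau$. A gap is either short, with a fixed density on $(\tau/3,\tau/2)$, or long, with a fixed density beyond $\tau$. Doses are independent and uniform. When $Z=0$, each gap is long with probability $1/2$, independently of everything else. When $Z=1$, a gap is long exactly when the preceding dose exceeds $1/2$.

Each pair $(T_j,V_j)$ has the same law in both groups, so (1) holds with $\beta\equiv0$. The whole gap sequence also has the same law in both groups. Hence the weighted risk-set mean of Yang et al. tends to $e^\theta/(1+e^\theta)$, and their estimated hazard ratio tends to the ratio of the two weighted dose densities.

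In group 0 that density is uniform. In group 1, given $M\ge1$, the observed doses are (high), (low, high) or (low, low), with probabilities $1/2$, $1/4$ and $1/4$. Inverse-count weighting gives high doses mass $5/8$. The estimated hazard ratio therefore tends to $5/4$ for $v>1/2$ and to $3/4$ for $v<1/2$, although the true ratio is one. The tree weights assign $(1,0)$ to the record (low, high), which restores the mass $1/2$.

### 3.2 Rates for Three Gap Distributions

Take $\alpha=2$. The table gives the order of the minimax risk, with $1/n$ to be added to every entry. The class feedback column omits the logarithm in Theorem 1. In the first two rows, a fraction $\epsilon\le1/4$ of the gaps is as described and the others are at most $\epsilon\tau$.

| Gap distribution | Class feedback | Continuous feedback |
|---|---|---|
| Fraction $\epsilon$ beyond $\tau$ | $(\epsilon/n)^{4/5}$ | $\min\{n^{-4/5},(\epsilon/n)^{4/7}\}$ |
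| Fraction $\epsilon$ in $[\tau/4,\tau/2]$ | $(\epsilon/n)^{4/5}$ | $(\sqrt\epsilon/n)^{4/5}$ |
| Exponential with mean 1, $\tau\ge1$ | $(n\tau)^{-4/5}$ | $\{n\max(1,\tau-\tfrac25\log n)\}^{-4/5}$ |

In the first two rows, $\mu\asymp\epsilon$ and $\kappa(\tau/2)\asymp\kappa(\tau)\asymp\sqrt\epsilon$, so $r=\tau/2$ is optimal in (5) up to constants. In the third, $\kappa(r)\asymp\min(1,1/r)$, and the second inequality in (5) reads $r+\frac75\log k\le\tau-\frac25\log n$.

The first row with $\epsilon=n^{-2/5}$ separates the two models completely. The risk is of order $1/n$ under class feedback and of the first-gap order $n^{-4/5}$ under continuous feedback. More generally, $k_n=1$ whenever $\bar F(\tau)\ge n^{-\rho/2}$, however many refills are recorded.

## 4 Discussion

The marginal mark-specific model can accommodate dose feedback without a model for the frailty. If the dose acts through a few known prescription classes, the tree weights remove the bias at little cost in rate. If it acts through its exact value, the usefulness of later refills depends on the root-mean-square gap and on the frequency of gaps comparable to follow-up. In a study where many patients never refill, an assumption such as class feedback is needed for later refills to improve the worst-case rate.

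The rate results assume stationarity, although the validity of the tree weights does not. We have not removed the logarithm in Theorem 1 or adapted to unknown $\alpha$. The lower bound in Theorem 2 uses rough patient-level transitions. For smooth transitions, Theorem 3 excludes exact weights, but the minimax rate remains open. The estimator uses only fully followed patients, which affects only constants under (C3). We report no simulations or data analysis.

# Supplementary Materials: Proofs of Theorems 1–4

## S1 Two Lemmas

Write $\beta=\beta(v)$. The constants $c$ and $A$ may change from line to line. Define
$$\phi_\theta(X_j)=I(T_j\le t_0)K_h(V_j-v)\{Z-\bar z(T_j,\theta)\},$$
$$\xi(\theta)=\Delta\sum_{j\le M}w_j\phi_\theta(X_j),\qquad\zeta=\Delta\sum_{j\le M}w_j|K_h(V_j-v)|,\qquad b=\sup_{\theta\in\Theta}|E\xi(\theta)-E\Delta\phi_\theta(X_1)|.$$

Telescoping weights depend only on gap times and vanish for $j>k$. Tree weights depend only on gap times and classes. Under class feedback the doses are independent given $Z$, $\gamma$, the gaps and the classes. Conditioning, and using (C2) with $k\le n$ or (C2′), gives in both cases
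$$E\zeta\le A\,E\Delta\sum_{j\le M}w_j,\qquad E\zeta^2\le A\,E\Delta\Big\{h^{-1}\sum_{j\le M}w_j^2+\Big(\sum_{j\le M}w_j\Big)^2\Big\}.\tag{S1}$$

**Lemma 1.** *If $h\le h_0$ and $E\zeta\le A$, then $E|\hat\beta-\beta|^2\le A\{h^{2\alpha}+b^2+(1+E\zeta^2)/n\}$.*

*Proof.* Let $u_0(\theta)=E[\Delta I(T_1\le t_0)g(v\mid T_1,Z)\{Z-\bar z(T_1,\theta)\}]$. By (1),
$$u_0(\theta)=\int_0^{t_0}\lambda_0(t,v)s^{(0)}(t,\beta)\{\bar z(t,\beta)-\bar z(t,\theta)\}\,dt.$$
The derivative $\partial_\theta\bar z=J(t,\theta)$ is the covariance of $Z$ under an exponential tilt. The tilt at $\theta$ has density at least $e^{-4pB^2}$ relative to the tilt at $\beta$, so $J(t,\theta)\succeq cJ(t,\beta)$. By (C4), $(\beta-\theta)^{\mathrm T}u_0(\theta)\ge c|\theta-\beta|^2$. Since $u_0(\beta)=0$ and $|U(\hat\beta)|\le|U(\beta)|$,
$$c|\hat\beta-\beta|\le|u_0(\hat\beta)|\le2\sup_\Theta|U-u_0|.$$

Let $e_n=\sup_{t\le t_0,\theta\in\Theta}|\bar Z-\bar z|$, and let $\bar\xi,\bar\zeta$ be sample means. By (C1), (C5) and Taylor's formula, $|E\Delta\phi_\theta(X_1)-u_0(\theta)|\le Ah^\alpha$. Hence
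$$\sup|U-u_0|\le\bar\zeta e_n+\sup|\bar\xi-E\xi|+b+Ah^\alpha.$$

For the first term, $s^{(0)}\ge c$ on $[0,t_0]\times\Theta$, and
$$\bar Z-\bar z=\{S^{(1)}-s^{(1)}-\bar Z(S^{(0)}-s^{(0)})\}/s^{(0)}.$$
The summands of $S^{(q)}$ are products of half-line indicators and a bounded Lipschitz parametric family, so they have a bounded uniform entropy integral. For such a bounded class, the mean squared supremum deviation is at most $A/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Thus $Ee_n^2\le A/n$. As $e_n\le A$, we have $\bar\zeta e_n\le e_nE\zeta+A|\bar\zeta-E\zeta|$, whose second moment is at most $A(1+E\zeta^2)/n$.

For the second term, use the Sobolev inequality $\sup_\Theta|y|^2\le A\sum_{|l|\le p}\int_\Theta|\partial^ly|^2$. Every $\theta$-derivative of $\xi$ of order at most $p$ is bounded by $A\zeta$. Hence $E\sup|\bar\xi-E\xi|^2\le AE\zeta^2/n$. ∎

Fix a smooth $\psi$ supported on $[-1,1]$ with $\int\psi=0$, $\psi(0)=1$ and $|\psi|\le1$. Write $\psi_h(u)=\psi\{(u-v)/h\}$. Call a stationary law an *$(h,\delta)$-law* if $C=\tau$, $Z$ is uniform on $\{0,1\}^p$, the gaps are independent of $Z$ with marginal $F$, and
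$$g(u\mid t,z)=1+z^{(1)}a\,\delta\,\psi_h(u),\qquad h\le h_0,\quad0\le\delta\le(h/h_0)^\alpha.$$
Here $z^{(1)}$ is the first coordinate. The constant $a\in(0,1/20]$ is small enough for the Hölder bound in (C1) to hold.

**Lemma 2.** *Every $(h,\delta)$-law satisfies (C1), (C3) and (C4). If a class contains an $(h,\delta)$-law and an $(h,0)$-law whose records have Kullback–Leibler divergence at most $1/n$, its minimax risk is at least $c\delta^2$.*

*Proof.* Model (1) holds with $\lambda_0=f/\bar F$, first coefficient $\log\{1+a\delta\psi_h(u)\}$, and all other coefficients zero. The matrix $J$ is diagonal with entries at least $2/9$, and $Ee^{\beta^{\mathrm T}Z}\ge1$. So the eigenvalues of $\Sigma$ are at least $F(t_0)/6\ge c_0$.

The two targets differ by at least $a\delta/2$, and the samples have divergence at most one. Every test between them then has an error probability of at least $1/(4e)$ (Tsybakov, 2009, Theorem 2.2). Applying this to the test that selects the target nearer to the estimate proves the claim. ∎

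## S2 Proof of Theorem 1 (Class Feedback)

*Validity.* For a record $O$, let $\mathcal E(O)$ be the set of permutations $\sigma$ for which the edges $\sigma(1),\dots,\sigma(M)$ form a trail starting at $D_0$. Let $O^\sigma$ be the reordered record. It has the same edges and the same total time. Counting in- and out-degrees shows that it also ends at $D_M$.

Condition on $(Z,\gamma,C,V_0)$. Let $q(\cdot\mid x)$ be the density of the transition from class $x$, relative to the sum of the $L$ transition laws. The record has density
$$\prod_{j\le M}q(X_j\mid D_{j-1})\cdot\Pr(\text{next gap}>C-S_M\mid D_M),$$
which is the same at $O$ and $O^\sigma$. Also, $\sigma\in\mathcal E(O)$ if and only if $\sigma^{-1}\in\mathcal E(O^\sigma)$, and the two sets then have the same size. A change of variables now shows that $O^\sigma$ has the law of $O$ when $\sigma$ is uniform on $\mathcal E(O)$. Therefore $w_j=\Pr\{\sigma(1)=j\mid O\}$ satisfies (2).

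We next identify these probabilities with (3). Cut a trail at its departures from $D_0$, giving $d$ pieces. If $D_M=D_0$, all pieces are loops and can be permuted freely, so $w_j=1/d$ on $\mathcal J$. The case $d=1$ is immediate. Otherwise the first $d-1$ pieces can be permuted freely. Hence $w_j=(1-\ell_j)/(d-1)$, where $\ell_j$ is the fraction of trails whose last departure from $D_0$ is edge $j$.

By the bijection of van Aardenne-Ehrenfest and de Bruijn (1951), the last departures from the vertices other than $D_M$ form a spanning tree directed toward $D_M$. Every such tree arises from the same number of trails. So $\ell_j$ is the fraction of these trees that contain edge $j$.

Deleting edge $j$ maps these trees bijectively onto the spanning forests with roots $\{D_0,D_M\}$ in which $D_j$ leads to $D_M$. In a uniform forest with given roots, the path from a vertex has the law of the loop-erased walk stopped at the roots (Wilson, 1996). The fraction of forests in which $D_j$ leads to $D_M$ is therefore $H(D_j)$. Thus $\ell_j$ is proportional to $H(D_j)$ on $\mathcal J$, which proves (3).

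*Upper bound.* For an integer $i$, define
$$d_i=\#\{j\ge i:D_j=D_i,\ T_{i+1}+\dots+T_{j+1}\le\tau\},\qquad y_i=1/\max(d_i,1).$$
When $\Delta=1$ we have $d=d_0$, and (3) gives $\sum w_j^2\le2y_0$.

Split $\{0,\dots,N-1\}$ from the left into maximal groups $\{i,\dots,i'\}$ with $T_{i+1}+\dots+T_{i'}\le\tau$. Each group except the last, together with the following gap, spans more than $\tau$. So the number $N_*$ of groups is at most $1+\sum_{j=1}^N\min(T_j/\tau,1)$, and $EN_*\le1+N\mu$.

Remove the last member of a group of size $m$. Among the remaining members of a given class, the $l$th from the end has $d_i\ge l$. The sum of $y_i$ over the group is therefore at most $1+L(1+\log m)\le L(2+\log m)$. By concavity,
$$\sum_{i=0}^{N-1}y_i\le LN_*\{2+\log(N/N_*)\}.$$
The right side is concave and increasing in $N_*$ on $(0,eN]$. Take expectations, use stationarity, divide by $N$, and let $N\to\infty$. This gives $Ey_0\le L\mu\{2+\log(1/\mu)\}\le2L\mu^*$.

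Now (S1) yields $E\zeta\le A$ and $E\zeta^2\le A(1+\mu^*/h)$. Validity gives $b=0$, and Lemma 1 gives the upper bound.

*Lower bound.* Let the gaps be independent with law $F$. First take a frailty $\gamma=\pm1$, and conditionally independent doses with density $1+Z^{(1)}a\gamma\psi_{h_0}$. Compare $E\gamma=n^{-1/2}$ with $E\gamma=0$. Even if $\gamma$ is observed, the divergence is at most $1/n$. Lemma 2 gives the bound $c/n$.

Next take independent doses with density $1+Z^{(1)}a\delta\psi_h$, where $h=h_0(\mu/n)^{1/(2\alpha+1)}$ and $\delta=(h/h_0)^\alpha$. Compare them with uniform doses. Wald's identity gives
$$\mu E(M+1)=E\sum_{j=1}^{M+1}\min(T_j/\tau,1)\le2.$$
The divergence is at most $2a^2\delta^2hE(M+1)\le1/n$, so Lemma 2 gives $c(\mu/n)^\rho$. All four laws satisfy (C2′). ∎

## S3 Proof of Theorem 2 (Continuous Feedback)

### S3.1 Upper bound

Define $w_j$ by (4) for every $j\ge1$, whether observed or not. Then $w_j=0$ unless $j\le k$ and $S_j-T_1<r$. Also $w_j\le1$ and
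$$0\le w_j\le W:=1/k+\min(T_1/r,1),\qquad EW^2\le2/k^2+2\kappa(r)^2.$$

Put $A_0=0$ and $A_j=j/k+(T_{2-j}+\dots+T_1)/r$. Shifting the $j$th summand back by $j-1$ places gives, conditionally on $(Z,C)$,
$$E\sum_{j=1}^kw_j\phi(X_j)=E\Big[\phi(X_1)\sum_{j=1}^k\{\Psi(A_j)-\Psi(A_{j-1})\}\Big]=E\phi(X_1),\tag{S2}$$
because $A_k\ge1$. Taking $\phi=1$ gives $E\sum_jw_j=1$. By (S1),
$$E\zeta\le A,\qquad E\zeta^2\le A\{1+k^2\kappa(r)^2\}\{1+1/(kh)\}.$$

By (S2), the bias $b$ comes only from the terms with $w_j>0$ and $S_j>\tau$. These require $T_1>\tau-r$. The term $j=1$ is never lost, since $\phi_\theta$ vanishes beyond $t_0\le\tau$. By (C2), $b\le A(k-1)\bar F(\tau-r)$.

Take $k\le n^{1/(2\alpha)}$ and $h=h_0(nk)^{-1/(2\alpha+1)}$. Then $1/n\le(nk)^{-\rho}$. Since $\kappa(r)^2=r^{-2}\int_0^r2t\bar F(t)\,dt$, Lemma 1 gives
$$E|\hat\beta-\beta|^2\le A\,Q(k,r;\bar F).\tag{S3}$$
This remains true, with a larger $A$, when only the second half of the sample is used. Choose the integer part of an admissible number exceeding $k_n/2$, or $k=1$ if there is none. This shows that $\inf Q(k,r;\bar F)\le A(nk_n)^{-\rho}$.

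### S3.2 Adaptation

Let $\tilde G=\bar F+1/n$ and $\Xi=\sup_{t\le\tau}\max(\hat G/\tilde G,\tilde G/\hat G)$. We first show that $E\Xi^4\le A$.

Write $N(t)=n\hat G(t)-1$ and $\ell(t)=EN(t)$. The function $\ell$ is continuous and nonincreasing, and lies between $c_0n\bar F/3$ and $n\bar F$. Consider the interval where $2^i\le1+\ell\le2^{i+1}$. There $N$ lies between its endpoint values $N^-\le N^+$, which are binomial with $EN^-\ge2^i-1$ and $EN^+\le2^{i+1}$.

Let $x\ge8$. Chernoff's bound gives $\Pr(N^+\ge x2^{i+1})\le\exp(-x2^{i+1})$. The event $(1+\ell)/(1+N)>x$ on this interval requires both $2^{i+1}>x$ and $N^-<EN^-/2$. The latter has probability at most $\exp\{-(2^i-1)/8\}$. Summing over $i\ge0$ shows that $\Xi$ has a uniformly exponential tail, so $E\Xi^4\le A$.

Since $\alpha\ge1$, every candidate $k$ has $k^2\le n$. Hence $Q(k,r;\bar F)\le Q(k,r;\tilde G)\le AQ(k,r;\bar F)$. Moreover, $Q(k,r;\hat G)$ is within a factor $\Xi^2$ of $Q(k,r;\tilde G)$. Therefore
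$$Q(\hat k,\hat r;\bar F)\le A\,\Xi^4\inf Q(k,r;\bar F).$$
Apply (S3) conditionally on the first half of the sample and take expectations.

### S3.3 Lower bound

If $2k_n\ge n^{1/(2\alpha)}$, the bound $c/n$ from Section S2, with $L=1$, suffices. Assume the contrary. We will change the dose distribution only just after stretches of gaps that are too long to be observed in full.

*Step 1: choice of $r$.* If $\kappa(\tau)\ge1/(2k_n)$, take $r=\tau$. Otherwise choose $r$ with $\kappa(r)=1/(2k_n)$, which is possible because $\kappa$ is continuous and $\kappa(0+)=1$. Put
$$\kappa=\kappa(r),\qquad\delta=(\kappa/n)^{\rho/2},\qquad h=h_0\delta^{1/\alpha},\qquad k=\lceil1/\kappa\rceil.$$
Then $\delta^2\ge(2nk_n)^{-\rho}$, and
$$\bar F(\tau-r)\ge\kappa\delta,\qquad\delta\le\kappa,\qquad hk\le\frac1{n\delta^2}\le1.\tag{S4}$$
The first inequality holds because $\bar F(0)=1$ in the first case, and because $2k_n$ is not admissible in the second. The second follows from $\kappa\ge n^{-1/(2\alpha)}\ge n^{-\alpha/(\alpha+1)}$. The third uses $k\le2/\kappa$, $h_0\le1/2$ and $\kappa\ge n^{-1/(2\alpha)}$.

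*Step 2: the gap sequence.* Let $I_1=(r,\infty)$ and $I_m=(r/m,r/(m-1)]$ for $m\ge2$. On $I_m$ we have $1/m\le\min(t/r,1)\le2/m$, so
$$\kappa^2/4\le\sum_mF(I_m)/m^2\le\kappa^2.$$
Set $\pi_m=\delta/(\kappa m)\le1$ and $\iota=\sum_m\pi_mF(I_m)/(3m)$. Then $\kappa\delta/12\le\iota\le\kappa\delta/3$.

We use three kinds of blocks. The *intensity* of a kind is its expected number of blocks per gap.

* A *free* block is one gap drawn from $F$. Its intensity is $1/3$.
* A *barrier* of type $m$ has a body of $m$ independent gaps from $F(\cdot\mid I_m)$. Its intensity is $F(I_m)/(3m)$. With probability $\pi_m$ it is *sealed*: the block then begins with an extra lead gap from $F(\cdot\mid T>\tau-r)$.
* A *filler* block is one gap, with intensity measure $F/3-\iota F(\cdot\mid T>\tau-r)$. This measure is nonnegative by (S4).

Concatenate independent blocks with probabilities proportional to their intensities, and take the stationary version. In it, the block containing gap 1 is size-biased, gap 1 is uniformly placed within that block, and all other blocks are independent with the original law.

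Free gaps contribute $F/3$ to the marginal law, bodies contribute $F/3$, and leads and fillers together contribute $F/3$. So the marginal law is exactly $F$, and $\Pr(\text{gap 1 is free}\mid T_1)=1/3$. Every sealed barrier lasts longer than $\tau$.

The total block intensity lies in $[1/3,1]$. Hence the probability $p_*$ that a block is sealed lies in $[\iota,3\iota]$, and
$$\delta/12\le kp_*\le2\delta.$$

*Step 3: the doses.* Take $C=\tau$ and an independent $Z$, uniform on $\{0,1\}^p$. Let $\eta_j=1$ if gap $j$ is free and one of the $k$ blocks before it is sealed, and let $\eta_j=0$ otherwise.

Given the blocks and $Z$, draw the doses independently. Under $P^{(0)}$ they are uniform. Under $P^{(1)}$, $V_j$ has density $1+Z^{(1)}a\eta_j\psi_h$. Earlier blocks are independent of the current one, so
$$E(\eta_1\mid T_1)=\delta':=\tfrac13\{1-(1-p_*)^k\}\in[\delta/108,\delta].$$
Thus $P^{(1)}$ is an $(h,\delta')$-law and $P^{(0)}$ is an $(h,0)$-law. Both satisfy the density bounds in (C2) for all indices.

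*Step 4: the divergence.* Let $\mathcal G$ be generated by $Z$ and by the length and role of every gap $j\ge1$. A role is one of: free, filler, lead, or a given position in a body of a given type. Revealing $\mathcal G$ can only increase the divergence, and $M$ is $\mathcal G$-measurable.

Number the blocks so that block 0 contains gap 1. No block that follows a sealed barrier starting at an index $\ge1$ is observed. Hence $\eta_j=1$ for some $0\le j\le M$ only on the event $\mathcal H$ that one of the following holds:

* gap 1 is in the body of a sealed barrier;
* one of the blocks $-k-1,\dots,-1$ is sealed.

Such indices $j$ belong to free blocks numbered $-1,\dots,k$, so there are at most $k+2$ of them.

Gap 1 lies in a body of type $m$ with probability $F(I_m)/3$. Given $\mathcal G$, that barrier is sealed with probability $\pi_m$. The earlier blocks are independent of $\mathcal G$. Therefore
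$$E\{\Pr(\mathcal H\mid\mathcal G)^2\}\le\frac23\sum_mF(I_m)\pi_m^2+2(k+1)^2p_*^2\le33\delta^2.$$

On $\{Z^{(1)}=1\}$, the likelihood ratio of the enlarged record is $E[\prod_{j=0}^M\{1+a\eta_j\psi_h(V_j)\}\mid\mathcal G]$, with the doses held fixed. Elsewhere it is one. Let $\eta'$ be a conditionally independent copy of $\eta$ given $\mathcal G$. Since $\int\psi_h=0$ and $\int\psi_h^2\le2h$,
$$\chi^2\le E\prod_{j=0}^M(1+2a^2h\eta_j\eta_j')-1\le(e^{6a^2hk}-1)\,33\delta^2\le396a^2hk\delta^2\le\frac1n,$$
by (S4). The Kullback–Leibler divergence is at most $\chi^2$. Lemma 2 gives the lower bound $c\delta^2$ for $\mathcal P_{\rm stat}(F)$.

*Step 5: reduction to dose feedback.* Take either law and an integer $N>n$. Given $Z$, let the frailty be a draw $\gamma=(X_1,\dots,X_N)$ from that law. Repeat this string periodically, with a uniform random phase.

The $N$ doses are almost surely distinct. Given $\gamma$, the current dose therefore determines the next pair, so this is a stationary dose feedback law. It has the same distribution of $(Z,C,X_1)$ as before. Any two of its first $n$ doses come from distinct positions of $\gamma$. Conditioning on the phase then shows that (C2) holds. So the new law lies in $\mathcal P_{\rm dose}(F)$.

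Except with probability $N'/N$, its terms $0,\dots,N'$ are consecutive terms of the original sequence. The two record distributions thus differ in total variation by at most $N'/N+\Pr(S_{N'}\le\tau)$. With $N'=\lfloor\sqrt N\rfloor$ this tends to zero as $N\to\infty$, since sums of stationary positive gaps diverge almost surely. As $n$ is fixed, the testing bound in Lemma 2 persists for large $N$, with half its constant. ∎

## S4 Proof of Theorem 3 (Optimality and Uniqueness of Weights)

Fix a bounded $\phi$, and let $\tilde Y=\sum_{j\le M}\tilde w_j\phi(X_j)$. In case (b), put $Y=\tilde Y-\phi(X_1)I(M\ge1)$. In case (a), let $Y$ be the average of this difference over the reorderings $\mathcal E(O)$; it is then invariant under those reorderings. By validity and Section S2, $EY=0$ under every weak feedback law of the stated form. Also $|Y|\le A(M+1)$, where $A$ now depends on $\tilde w$ and $\phi$. We show that $Y=0$ $P_0$-almost surely.

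*The observed transitions can be varied freely.* Let $\pi$ be a smooth density close to one. For $t\le\tau$, let $q(t,u'\mid u)$ have the stated form, with $q/f$ close to one. Put
$$o(u)=\int_0^\tau\!\!\int_0^1q(t,u'\mid u)\,du'\,dt,\qquad i(u')=\int_0^\tau\!\!\int_0^1\pi(u)q(t,u'\mid u)\,du\,dt,$$
and for $t>\tau$ define
$$q(t,u'\mid u)=\frac{f(t)}{\bar F(\tau)}\cdot\frac{\{1-o(u)\}\{\pi(u')-i(u')\}}{1-\int\pi o}.$$
Integration shows that $q$ is a transition density with stationary dose density $\pi$. It equals $f$ when $\pi=1$ and $q=f$ on $t\le\tau$. For small perturbations it is therefore a weak feedback law of the stated form.

Let $Y_m$ be the value of $Y$ on records with $m$ refills, and let $s_m=t_1+\dots+t_m$. Then
$$\sum_{m\ge0}\int_{s_m\le\tau}Y_m\,\pi(v_0)\prod_{j=1}^mq(t_j,v_j\mid v_{j-1})\Big\{1-\int_0^{\tau-s_m}\!\!\int_0^1q(t,u'\mid v_m)\,du'\,dt\Big\}=0.\tag{S5}$$

For every $x>0$ we have $P_0(S_m\le\tau)\le e^{x\tau}(Ee^{-xT_1})^m$, so this probability decays faster than any geometric sequence. The left side of (S5) is thus an entire function along every line of kernels with $q/f$ bounded. It is also linear in $\pi$. Hence (S5) holds for all smooth signed $\pi$, and for all signed $q$ of the stated form with $q/f$ bounded.

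*Induction on $m$.* Suppose $Y_0,\dots,Y_{m-1}$ vanish almost surely. Replace $q$ by $\theta q$ in (S5) and take the coefficient of $\theta^m$:
$$\int_{s_m\le\tau}Y_m\,\pi(v_0)\prod_{j=1}^mq(t_j,v_j\mid v_{j-1})=0.\tag{S6}$$

Fix a point $(v_0^*,x_1^*,\dots,x_m^*)$ with total time below $\tau$ and with distinct doses that are not class endpoints. In case (a), let $\chi_j$ be the indicator of the class of $v_j^*$. In case (b), let $\chi_j$ be smooth, equal to one near $v_j^*$ and to zero near the other doses. Let $\pi$ and $b_j$ be smooth nonnegative bumps of a small common width at $v_0^*$ and $x_j^*$. Take
$$q(t,u'\mid u)=f(t)\sum_{j=1}^m\theta_j\chi_{j-1}(u)b_j(t,u').$$

The coefficient of $\theta_1\cdots\theta_m$ in (S6) is a sum over permutations. In case (b), only the identity contributes. In case (a), exactly the trail reorderings contribute, and they contribute equally because $Y_m$ is invariant. In both cases,
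$$\int Y_m\,\pi(v_0)\prod_jf(t_j)b_j(x_j)=0.$$
Shrinking the bumps and applying Lebesgue's differentiation theorem gives $Y_m=0$ almost surely. This completes the induction.

*Conclusion.* In case (a), $Y=0$ says that the tree-weighted sum is the average of $\tilde Y(O^\sigma)$ over $\sigma\in\mathcal E(O)$. Under any class feedback law, $O^\sigma$ has the law of $O$, so Jensen's inequality gives the variance bound.

In case (b), let $\phi$ range over the indicators of dose intervals with rational endpoints. The observed doses are almost surely distinct, so $\tilde w_1=1$ and all other weights vanish. ∎

## S5 Proof of Theorem 4 (Asymptotic Normality)

In both cases $b=0$, the sum of the weights is bounded, and $w_1>0$ whenever $M\ge1$. By (S1) and Lemma 1, $\hat\beta\to\beta$ in probability.

Apply the argument of Lemma 1 to $\partial_\theta U$, with $J$ and its empirical version in place of $\bar z$ and $\bar Z$. It shows that $\partial_\theta U\to\partial_\theta u_0$ uniformly in probability, and $\partial_\theta u_0(\beta)=-\Sigma$. With probability tending to one, $\hat\beta$ is thus an interior minimizer of $|U|^2$ at which $\partial_\theta U$ is invertible, so $U(\hat\beta)=0$. The proof of Lemma 1 also gives $U(\beta)=\bar\xi(\beta)+O_p(n^{-1/2})$ and $E\xi(\beta)=O(h^\alpha)$. Therefore
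$$\hat\beta-\beta=\{\Sigma^{-1}+o_p(1)\}\{\bar\xi(\beta)-E\xi(\beta)\}+o_p\{(nh)^{-1/2}\}.$$

Let $\Lambda_h=hE\xi(\beta)^{\otimes2}$, which is bounded by (S1). Products of distinct refills contribute $O(h)$ to $\Lambda_h$, and each diagonal term is positive semidefinite. For any $\varepsilon>0$, the first diagonal term is at least
$$\varepsilon^2\Big\{\Sigma\int K^2+o(1)-A\Pr(\Delta=1,\ M\ge1,\ w_1<\varepsilon)\,I_p\Big\}.$$
Taking $\varepsilon$ small shows that the eigenvalues of $\Lambda_h$ stay away from zero. Since $|\xi|\le A/h$ and $nh\to\infty$, Lindeberg's theorem gives
$$\sqrt{nh}\,\Lambda_h^{-1/2}\{\bar\xi(\beta)-E\xi(\beta)\}\xrightarrow{d}N(0,I_p).$$

Finally, each entry of $hn^{-1}\sum_i\xi_i(\beta)^{\otimes2}$ has variance $O\{1/(nh)\}$. Also $|U_i(\hat\beta)-\xi_i(\beta)|\le(e_n+A|\hat\beta-\beta|)\zeta_i$, and $hE\zeta^2$ is bounded. Hence $nh\hat\Gamma-\Sigma^{-1}\Lambda_h\Sigma^{-1}\to0$ in probability. Slutsky's theorem, applied along subsequences on which $\Lambda_h$ converges, completes the proof. ∎
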